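# A Short Proof of the Robustness Conditions for Empty Repositioning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Erera, Morales and Savelsbergh characterized the empty repositioning plans that can be repaired after every outcome in a budgeted uncertainty set. Their model is a time-space network with integer data and no upper bounds on flows, in which a repair may change inventories and add flow on designated repositioning arcs. We give a short, self-contained proof of their characterization by inbound-closed node sets. The proof shows that any maximal flow adjustment respecting the cut inequalities already satisfies the balance equations. It needs no flow feasibility theorem, augmenting paths or duality. Their layer inequalities for restricted pooling then follow by deleting nonnegative terms from a sum. The arguments apply to any finite, nonempty set of balanced integer perturbations.

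## 1 Introduction

Suppose that a carrier has planned the movements of its empty containers from a forecast. When actual supplies and demands differ from the forecast, it may draw on inventory and make extra moves along certain lanes. The plan is robust if these actions suffice for every outcome under consideration.

Erera et al. (2009) determine which plans are robust in a time-space network with integer data and no upper bounds on flows. Their central result, Theorem 2, concerns the node sets that no extra move can enter. A plan is robust exactly when the inventory it carries out of each such set covers the worst loss that the set can suffer. Their Theorem 1 treats the case with no extra moves. Their Theorem 3 gives a smaller family of conditions when extra moves run only from providing depots to receiving depots.

Necessity of these conditions follows by adding balance equations. The difficulty is sufficiency, where a repair has to be produced from the inequalities alone. Our approach is to set all inventories to zero and then raise flows for as long as the cut inequalities allow. When the process stops, every arc into a node $v$ is blocked by a tight cut. These cuts combine into a single tight cut, and adding $v$ to it shows that $v$ has no shortage. Since total supply equals total demand, every node is then balanced.

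This paper contributes the following, all within the model just described:

- A proof of Theorem 2 from first principles. It works in the original recovery variables and allows any choice of lanes for extra moves.
- A derivation of Theorem 3 from Theorem 2 that needs no further flow problem.
- A description of the repairs for a given outcome as the maximal solutions of a system of inequalities.

Section 2 compares the argument with earlier proofs, and Section 3 states the model. Section 4 proves the three theorems, with the main argument in Section 4.2. Section 5 explains how the proof constructs a repair.

## 2 Related Literature

The model and the three theorems are due to Erera et al. (2009), whose results we number as in their manuscript of September 28, 2007. They build on the adjustable robust optimization of Ben-Tal et al. (2004) and the uncertainty budgets of Bertsimas and Sim (2003). Atamtürk and Zhang (2007) give a related characterization, by exponentially many inequalities, for general two-stage robust network flow problems.

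To prove Theorem 2, Erera et al. define auxiliary supplies from differences of consecutive inventories. They match repairs with flows for these supplies, quote the feasibility criterion of Gale (1957) and Hoffman (1960), and translate the resulting conditions back. For Theorem 3 they introduce a support function, a second supply vector and two more propositions. We use none of these steps.

For a single outcome, the cut criterion is a special case of the Gale–Hoffman theorem. Applying that theorem directly would shorten the bookkeeping, but would leave the existence of the flow to a citation. Its known proofs and those of its close relatives take several forms:

- The method of Ford and Fulkerson (1956) uses a residual network, reroutes flow along paths, and extracts a cut by reachability.
- Linear programming duality gives a fractional flow, and total unimodularity then gives an integer one.
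- Inductive proofs fix one arc at a time by uncrossing (see Frank, 2011), or split the problem at a tight set, as in Halmos and Vaughan (1950) and Koperberg (2022).
- Li and DeVos (2026) derive Hoffman's theorem from a new proof of a theorem of Lovász on jump systems.

Our proof makes one extremal choice and uses one identity for unions of sets. It has no residual network, no passage to smaller instances and no separate integrality step. This saving comes from two features of the repositioning model: arcs go forward in time, and flows have no upper bounds. We do not claim a proof of the general Gale–Hoffman theorem.

Several of the ideas are old. Closure of tight sets under union is standard in the theory of polymatroids (Edmonds, 1970). Rado (1967) proves Hall's theorem by combining an extremal choice with such a counting identity. The closest idea to raising flows under cut inequalities is the mass transfer approach to discrete stochastic dominance of Tarp and Østerdal (2007) and Østerdal (2010), in which one distribution is turned into another by successive transfers. What we add is the short node-by-node argument that maximality forces balance, and its application to the repositioning theorems. We do not know an earlier source for that argument.

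## 3 Feasibility-Recovery Framework

For a vector $f$ and a set $S$ of its indices, write $f(S)=\sum_{i\in S}f(i)$.

**Network.** Let $D$ be a finite set of depots. There is a node $v_t^d$ for each $d\in D$ and each period $t=0,\dots,\rho$, and $\mathcal V$ is the set of these nodes. A sink $s$ serves as $v_{\rho+1}^d$ for every $d$. Put $\mathcal N=\mathcal V\cup\{s\}$ and $V_t^d=\{v_0^d,\dots,v_t^d\}$.

The set $I$ consists of the *inventory arcs* $a_t^d=(v_t^d,v_{t+1}^d)$ for $0\le t\le\rho$. The set $R$ consists of *repositioning arcs*, each joining a depot node to a depot node in a strictly later period. Let $A$ be the incidence matrix, so that $(Aw)(v)$ is the flow out of $v$ minus the flow into $v$. Throughout, $x$ is a fixed *nominal plan*: a nonnegative integer vector on $I\cup R$ with $Ax=b$, where $b$ is the forecast of net supplies.

**Uncertainty.** Let $\varphi$ be a finite, nonempty set of *perturbations* $\delta\in\mathbb Z^{\mathcal N}$, each with $\delta(\mathcal N)=0$.

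**Definition 1 (Vulnerability)** *The vulnerability of $U\subseteq\mathcal N$ is*
$$\vartheta(U)=\max_{\delta\in\varphi}\,\bigl(-\delta(U)\bigr).$$

The budgeted set $\varphi_k$ of Erera et al. is defined by deviations $\hat b\in\mathbb Z_+^{\mathcal V}$ and a budget $k\in\mathbb Z_+\cup\{\infty\}$. It consists of the integer vectors $\delta$ with $\delta(\mathcal N)=0$ and $\delta(v)=\hat b(v)z(v)$ on $\mathcal V$, where $|z(v)|\le1$ and $\sum_v|z(v)|\le k$. For $U\subseteq\mathcal V$, the maximum in Definition 1 is attained by taking $z=-1$ at the $\min(k,|U|)$ nodes of $U$ with largest $\hat b$, and $z=0$ elsewhere. Thus $\vartheta(U)$ is their $\vartheta(U,k)$.

**Recovery.** Choose a set $R_W\subseteq R$ of *reactive arcs*. Let $W$ be the set of integer vectors on $I\cup R$ that are nonnegative on $R_W$ and zero on $R\setminus R_W$. Let $G_W$ be the graph $(\mathcal N,I\cup R_W)$.

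**Definition 2 (Adjustment and Recovery)** *An adjustment is a vector $w\in W$ with $x+w\ge0$. It is a recovery for $\delta$ if $Aw=\delta$. The plan $x$ is feasible for $\mathbf{TRP}(W,\varphi)$ if every $\delta\in\varphi$ has a recovery.*

There is a componentwise smallest adjustment $w^0$, given by
$$w^0=-x\ \text{ on } I,\qquad w^0=0\ \text{ on } R.$$

The three problems of Erera et al. take $\varphi=\varphi_k$ and the following reactive arcs.

- **TRP1** has none.
- **TRP2** has all arcs of $R$ that depart after period 0.
- **TRP3** partitions $D$ into providers $D_s$ and recipients $D_r$. It has the arcs of $R$ that depart after period 0 and run from $D_s$ to $D_r$.

## 4 Robust Empty Repositioning

### 4.1 The Inventory Robust Problem

Without reactive arcs there is only one candidate for a recovery. The proof in this case is essentially the original one, and we include it for completeness.

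**Theorem 1** *If $R_W=\emptyset$, as in **TRP1**, then $x$ is feasible for $\mathbf{TRP}(W,\varphi)$ if and only if $x(a_t^d)\ge\vartheta(V_t^d)$ for every $a_t^d\in I$.*

**Proof:** Summing $Aw=\delta$ over $V_t^d$ forces $w(a_t^d)=\delta(V_t^d)$. This vector satisfies the equation at every depot node, and hence at $s$, because both sides sum to zero. It is an adjustment exactly when $x(a_t^d)\ge-\delta(V_t^d)$ for all $a_t^d\in I$. Maximizing over $\delta\in\varphi$ gives the result. □

### 4.2 The Inventory-Pooling Problem

Now let $R_W\subseteq R$ be arbitrary. Write $\Delta^{\rm out}(U)$ for the set of arcs of $G_W$ that leave $U$.

**Definition 3 (Inbound-closed Set)** *A set $U\subseteq\mathcal N$ is inbound-closed if no arc of $G_W$ enters it. The family of these sets is $\mathcal U_W$.*

Unions and intersections of inbound-closed sets are inbound-closed.

**Definition 4 (Admissible Adjustment)** *An adjustment $w$ is admissible for $\delta$ if*
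$$w(\Delta^{\rm out}(U))\le\delta(U)\qquad\text{for all }U\in\mathcal U_W. \tag{1}$$

**Proposition 1** *A perturbation $\delta\in\varphi$ has a recovery if and only if it has an admissible adjustment.*

**Proof:** For an adjustment $w$, let $e=\delta-Aw$ be the vector of node surpluses. No arc on which $w$ is nonzero enters a set $U\in\mathcal U_W$, so
$$e(U)=\delta(U)-w(\Delta^{\rm out}(U)).$$
Thus $w$ is admissible exactly when $e(U)\ge0$ for all $U\in\mathcal U_W$. A recovery has $e=0$, so it is admissible.

Conversely, suppose that an admissible adjustment exists. Every arc of $G_W$ leaves an inbound-closed set, namely the set of all nodes no later than its tail. Hence (1) and $w\ge w^0$ bound every coordinate, and we may choose a componentwise maximal admissible $w$.

Call $U\in\mathcal U_W$ *tight* if $e(U)=0$. The empty set is tight. So is the union of two tight sets $U$ and $U'$, because
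$$0\le e(U\cup U')=-e(U\cap U')\le0 .$$

Fix a node $v$. For each arc $(u,v)$ of $G_W$, raising $w$ by one on that arc violates (1). As all quantities are integers, some tight set contains $u$ but not $v$. Choose one such set for each arc into $v$, and let $P$ be their union. Then $P$ is tight, omits $v$, and contains the tail of every arc of $G_W$ into $v$. Therefore $P\cup\{v\}$ is inbound-closed, and
$$e(v)=e(P\cup\{v\})\ge0 .$$
This holds for every $v$, while $e(\mathcal N)=\delta(\mathcal N)=0$. Hence $e=0$, and $w$ is a recovery. □

The main theorem follows by testing the smallest adjustment.

**Theorem 2** *For any $R_W\subseteq R$, and in particular for **TRP2**, the plan $x$ is feasible for $\mathbf{TRP}(W,\varphi)$ if and only if*
$$x(\Delta^{\rm out}(U)\cap I)\ge\vartheta(U)\qquad\text{for all }U\in\mathcal U_W. \tag{2}$$

**Proof:** The left side of (1) is nondecreasing in $w$, so some adjustment is admissible exactly when $w^0$ is. By Proposition 1, $\delta$ therefore has a recovery exactly when
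$$x(\Delta^{\rm out}(U)\cap I)\ge-\delta(U)\qquad\text{for all }U\in\mathcal U_W.$$
Requiring this for every $\delta\in\varphi$ gives (2). □

Every node reaches $s$ along inventory arcs, so the only inbound-closed set containing $s$ is $\mathcal N$. For that set, (2) reads $0\ge0$. It is therefore enough to impose (2) for $U\subseteq\mathcal V$.

### 4.3 The Restricted Inventory-Pooling Problem

Suppose that $D$ is partitioned into $D_s$ and $D_r$, and that every reactive arc runs from $D_s$ to $D_r$. All paths below are directed paths in $G_W$.

For $S\subseteq I$, let $D(S)$ be the set of depots of its arcs, and put $\hat V(S)=\bigcup_{a_t^d\in S}V_t^d$. Define
$$\ell_\delta(a_t^d)=x(a_t^d)+\delta(V_t^d),$$
the inventory that the arc would carry if no reactive move were made. If $S$ has at most one arc per depot, then
$$\Delta^{\rm out}(\hat V(S))\cap I=S\qquad\text{and}\qquad \ell_\delta(S)=x(S)+\delta(\hat V(S)). \tag{3}$$
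An inbound-closed set $U\subseteq\mathcal V$ meets each depot in an initial segment of periods, possibly empty. Hence it equals $\hat V(S)$ for such an $S$.

The next two definitions are those of Erera et al. They call a set of inventory arcs *competing* if no path contains two of them. A path that reaches a depot in $D_r$ stays at that depot until the sink. For arcs at depots in $D_r$, competing therefore means at most one arc per depot.

**Definition 5 (Vulnerable Set)** *A competing set $\alpha\subseteq I$ with $D(\alpha)\subseteq D_r$ is vulnerable if, for some $\delta\in\varphi$, we have $\ell_\delta(a)<0$ for all $a\in\alpha$.*

Let $C(\alpha)$ be the set of nodes from which the tail of an arc of $\alpha$ can be reached, including the tails themselves. This set is inbound-closed. Let $D'(\alpha)$ be the set of depots outside $D(\alpha)$ that have a node in $C(\alpha)$. Since no reactive arc leaves $D_r$, we have $D'(\alpha)\subseteq D_s$. For $d\in D'(\alpha)$, put $t_\alpha^d=\max\{t:v_t^d\in C(\alpha)\}$.

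**Definition 6 (Layer)** *A layer $\theta$ of $\alpha$ consists of one arc $a_t^d$ with $t\ge t_\alpha^d$ for each $d\in D'(\alpha)$. Its layer inequality is*
$$x(\alpha)+x(\theta)\ge\vartheta(\hat V(\alpha\cup\theta)). \tag{4}$$

**Theorem 3** *If every reactive arc runs from $D_s$ to $D_r$, as in **TRP3**, then $x$ is feasible for $\mathbf{TRP}(W,\varphi)$ if and only if*
$$x(a_t^d)\ge\vartheta(V_t^d)\qquad\text{for all }a_t^d\in I\text{ with }d\in D_s \tag{5}$$
*and (4) holds for every layer of every vulnerable set.*

**Proof:** No reactive arc enters a depot $d\in D_s$, so each $V_t^d$ at such a depot is inbound-closed. So is $\hat V(\alpha\cup\theta)=C(\alpha)\cup\hat V(\theta)$, being a union of inbound-closed sets. By (3), the inequalities (4) and (5) are instances of (2), and they are therefore necessary.

Conversely, assume (4) and (5). Fix $\delta\in\varphi$ and an inbound-closed set $\hat V(S)$, where $S$ has at most one arc per depot. By Theorem 2 and (3), it suffices to show that $\ell_\delta(S)\ge0$.

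Let $\alpha=\{a\in S:\ell_\delta(a)<0\}$. If $\alpha$ is empty, we are done. Otherwise (5) gives $D(\alpha)\subseteq D_r$, so $\alpha$ is vulnerable. The set $\hat V(S)$ is inbound-closed and contains the tails of the arcs of $\alpha$, so it contains $C(\alpha)$. Hence the arcs of $S$ at the depots of $D'(\alpha)$ form a layer $\theta$ of $\alpha$. Deleting the other terms, which are nonnegative, and applying (3) and (4) gives
$$\ell_\delta(S)\ \ge\ \ell_\delta(\alpha\cup\theta)\ \ge\ x(\alpha)+x(\theta)-\vartheta(\hat V(\alpha\cup\theta))\ \ge\ 0. \qquad\square$$

### 4.4 Other Uncertainty Sets

The proofs use only that $\varphi$ is a finite, nonempty set of integer vectors with coordinate sum zero. With $\vartheta$ as in Definition 1, they therefore cover the per-depot, telescoping and absolute budgets in Section 4.3 of Erera et al. They also cover asymmetric sets and sets with dependence between nodes, although $\vartheta$ may then be harder to compute.

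## 5 Using the Proof to Construct Recoveries

The proof of Proposition 1 shows that every maximal admissible adjustment is a recovery. The converse also holds. For a recovery, every inbound-closed set is tight, and every arc of $G_W$ leaves one of them, so no coordinate can be raised. The recoveries for $\delta$ are therefore exactly the maximal admissible adjustments.

When $x$ satisfies (2), a recovery for any $\delta\in\varphi$ can be built in one pass. Start from $w^0$ and visit the arcs of $G_W$ in any order. On visiting $a$, raise $w(a)$ by
$$\min\{\,\delta(U)-w(\Delta^{\rm out}(U)) : U\in\mathcal U_W,\ a\in\Delta^{\rm out}(U)\,\}.$$
This preserves admissibility and makes $a$ leave a tight set, which stays tight in later steps. The final vector is thus maximal, and it is a recovery. No step is ever undone. Each step does require a minimization over inbound-closed sets, so we claim no improvement in running time over standard flow algorithms.
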